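\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\tO}{\tilde{\mathcal{O}}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\Rev}{\mathrm{Rev}}
\newcommand{\Opt}{\mathrm{Opt}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\pay}{\mathrm{pay}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Short Regret Analysis for Multi-Phase\\ Second-Price Auction Design}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
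We revisit the CLUB algorithm of Ai, Lyu, Wang, Yang and Jordan, which learns reserve prices against strategic bidders whose values follow a linear Markov Decision Process (MDP). Its analysis must deal with untruthful bids, unknown market noise and nonlinear revenue. We handle all three with two elementary facts: revenue is Lipschitz in the Kolmogorov distance between bid distributions, and least squares tolerates arbitrary small errors in its targets. The proof estimates no density, uses no virtual values, and covers no class of noise distributions.

For $K$ episodes of length $H$, we recover the regret bounds $\tO(H^{5/2}\sqrt K)$ for known noise and $\tO(H^3\sqrt K)$ for unknown noise, with the same estimators and bonuses. The second bound now holds without its covering-number term and under fewer assumptions. With smaller bonuses, the same proof gives $\tO(H^2\sqrt K)$ in both cases.
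\end{abstract}

\section{Introduction}
What a seller auctions today can change what bidders will pay tomorrow. \citet{ai} model this by a linear MDP in which the seller chooses items and personalized reserve prices, while impatient bidders may lie to influence what she learns. They show that their algorithm, CLUB, has revenue regret of order $\sqrt K$, even if the noise in the bidders' values has an unknown distribution.

Their proof takes more than thirty lemmas. It splits the regret into five parts and counts the auctions whose outcome a lie has changed. It estimates the noise density, locates the optimal reserve through the virtual value function, and converts the error into revenue by a second-order expansion. It also takes a union bound over a class of noise distributions. How much of this is needed?

We show that all of these steps can be removed.

\medskip\noindent\textbf{Our Contributions.}
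We make three simplifications.

First, we compare revenues and never compare reserves. If two bid distributions are within $\eta$ in Kolmogorov distance, the monopoly prices of one lose $\cO(\eta)$ under the other. Small lies, errors in the mean values and errors in the noise distribution all perturb the bid distribution in this sense, so one lemma covers them all.

Second, one least squares lemma, which allows arbitrary errors in the targets, controls every regression in CLUB. Lies and buffer periods enter only through the sum of the squared errors.

Third, we treat the estimated noise distribution as one more error in the targets. After $n$ episodes it moves each target by about $n^{-1/2}$, so the sum of squares does not grow with $n$. This removes the covering number.

The estimator used for known noise needs one additional argument, because its link function is flat outside the support of the noise. The original proof does not address this point, and we settle it in Appendix~\ref{app:known}.

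\subsection{Related Works}
The model and the algorithm are those of \citet{ai}, and we know of no other proof of their theorems. Appendix~\ref{app:comp} compares the two proofs. Our tools come from two lines of work.

\medskip\noindent\textbf{Reserve Price Optimization.}
\citet{amin} and \citet{gjm} discipline impatient bidders by random prices and delayed updates, and \citet{hlnw} turn delay into a general reduction. Lemma~\ref{lem:truth} is the version of this argument in \citet{ai}. \citet{gjl} combine least squares with empirical distributions of residuals, for i.i.d.\ contexts and a common reserve. The first part of Lemma~\ref{lem:rev} uses the hybrid argument of \citet{cd}. Its second part quantifies the known fact that lazy reserves can be optimized one bidder at a time \citep{dry,ppv}.

\medskip\noindent\textbf{RL with Linear Function Approximation.}
The optimism argument and the net over value functions follow \citet{jin}. Determinant doubling and the elliptical potential appear in \citet{aps}, and \citet{gao} and \citet{wzg} use them for rare updates in linear MDPs. Lemma~\ref{lem:ls} is the standard supermartingale analysis of least squares \citep[see][]{rvr}, with an error term. That uniform errors of size $\eta$ cost $\eta\sqrt n$ is familiar from misspecified models \citep{jin,zanette}. We prove all of these facts in the form we use.

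\medskip\noindent\textbf{Notations.}
We write $[n]=\{1,\dots,n\}$, $a\vee b=\max\{a,b\}$ and $\|u\|_\Lambda^2=u^\top\Lambda u$. For a failure probability $\delta\in(0,1)$, set
\[
\iota=\log(3K/\delta),\qquad B=H\iota^2,\qquad \epsilon=K^{-1/2}.
\]
As in \citet{ai}, constants may depend on the dimension $d$, the number of bidders $N$, the discount rate $\gamma$ and the constants in the assumptions. The symbols $\lesssim$ and $\cO$ hide such constants, and $\tO$ also hides logarithms.

We use three textbook facts. A mean-zero $\xi$ with $|\xi|\le\sigma$ has $\E e^{\lambda\xi}\le e^{\lambda^2\sigma^2/2}$ (Hoeffding's lemma). A sum of $n$ martingale differences bounded by $\sigma$ has absolute value at most $\sigma\sqrt{2n\log(2/\delta)}$ with probability at least $1-\delta$ (Azuma's inequality). A ball of radius $R$ in $\RR^p$ has an $r$-net of at most $(1+2R/r)^p$ points.

\section{Preliminaries}
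\noindent\textbf{Second Price Auction with Personalized Reserve Prices.}
Given bids $b_i\ge0$ and reserves $\rho_i\ge0$, the highest bidder $i$ wins if $b_i\ge\rho_i$, and then pays $m_i=\rho_i\vee\max_{j\ne i}b_j$. Otherwise nothing is sold. Ties are broken by index, and $q_i$ indicates that $i$ wins.

For a tuple $G=(G_1,\dots,G_N)$ of distribution functions on $\RR$, let $\Rev(\rho,G)$ be the expected payment under this rule when the bids $b_i\sim G_i$ are independent. Put
\[
\Opt(G)=\sup_\rho\Rev(\rho,G),\qquad \dist(G,G')=\sum_{i=1}^N\|G_i-G_i'\|_\infty .
\]
The \emph{monopoly price} of $G_i$ is the smallest maximizer of $y\Pr(b_i\ge y)$ over $y\ge0$.

\medskip\noindent\textbf{A Multi-Phase Second Price Auction.}
Each of $K$ episodes starts at a state $x_1$ and has $H$ steps. At step $h$ of episode $k$, the seller sees the state $x_h^k\in\mathcal S$ and auctions an item $\upsilon_h^k\in\Upsilon$. Bidder $i$ values it at
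\[
r_{ih}^k=1+\mu_{ih}(x_h^k,\upsilon_h^k)+z_{ih}^k\in[0,3].
\]
Here $\mu_{ih}\in[0,1]$, and the noises $z_{ih}^k$ are independent draws from a mean-zero distribution $F$ on $[-1,1]$. The next state is drawn from $\PP_h(\cdot\mid x_h^k,\upsilon_h^k)$, independently of the auction. We write $\PP_hV(x,\upsilon)$ for the mean of $V$ under this kernel. For $a\in\RR^N$ let $G^a_i=F(\cdot-1-a_i)$, so that the values have law $G^{\mu_h}$.

\begin{assumption}\label{as:lin}
There is a known map $\phi:\mathcal S\times\Upsilon\to\RR^d$ with $\|\phi\|\le1$ such that $\mu_{ih}=\ip{\phi}{\theta_{ih}}$ and $\PP_h(\cdot\mid x,\upsilon)=\ip{\phi(x,\upsilon)}{\cM_h(\cdot)}$. The unknown vectors and measures satisfy $\|\theta_{ih}\|\le\sqrt d$ and $\|\int V\,d\cM_h\|\le\sqrt d\,\|V\|_\infty$.
\end{assumption}

The last inequality is the form in which \citet{jin} and \citet{ai} use their normalization of $\cM_h$. We write $\phi_h^k=\phi(x_h^k,\upsilon_h^k)$ and $\Lambda_h^k=I+\sum_{\tau\le k}\phi_h^\tau(\phi_h^\tau)^\top$. Maxima over items are taken to be attained.

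\medskip\noindent\textbf{Performance Metric.}
The benchmark knows the model and faces truthful bidders. Its value functions are $V^*_{H+1}=0$ and $V_h^*=\max_\upsilon\{\Opt(G^{\mu_h})+\PP_hV^*_{h+1}\}\in[0,3H]$. Let $\pay_h^k$ be the actual payment, and let $\E_k$ condition on the history before episode $k$. Then
\[
\mathrm{Regret}(K)=\sum_{k=1}^K\Big(V_1^*(x_1)-\E_k\sum_{h=1}^H\pay_h^k\Big).
\]

\noindent\textbf{Impatient Utility-Maximizing Bidders.}
Bidder $i$ has utility $\E\sum_k\gamma^k\sum_h(r_{ih}^k-m_{ih}^k)q_{ih}^k$, where $\gamma\in(0,1)$ is known. \citet{ai} assume rational bidders, and in their analysis a bid affects later auctions only through the seller's policy updates. We state this explicitly.

\begin{assumption}\label{as:rat}
A strategy determines each bid from the bidder's own values and private randomness, the states and items so far, past reserves, and whatever he observed before the latest policy update. No bidder can raise his utility by a unilateral change of strategy.
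\end{assumption}

\section{Known Market Noise Distribution}\label{sec:known}
\subsection{CLUB Algorithm When $F$ is Known}
\noindent\textbf{Tests.}
Each step is, independently with probability $1/(HK)$, a \emph{test} (the policy $\pi_{\rm rand}$ of \citealp{ai}). A random item is then offered to one uniformly chosen bidder at a price uniform on $[0,3]$, and he buys it if his sealed bid reaches that price. All other steps follow the current policy.

Tests are not announced: given what a bidder knows when he bids, the step is a test with probability at least $\kappa/(HK)$, for a constant $\kappa>0$.\footnote{The original analysis uses this with $\kappa=1$. It holds with $\kappa=1/|\Upsilon|$ if the test item is uniform on a finite $\Upsilon$, and with $\kappa=1$ for any $\Upsilon$ if a test keeps the policy's item. The law of the test item plays no other role below.}

\medskip\noindent\textbf{Buffer Periods.}
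Start with any policy and with $n=1$. After each episode $k$ outside a buffer, check whether
\begin{equation}\label{eq:trigger}
\Lambda_h^k\not\preceq2\Lambda_h^n\quad\text{for some }h .
\end{equation}
If so, the next $D=\lceil3\log K/\log(1/\gamma)\rceil$ episodes form a \emph{buffer}, during which the policy is kept. At its end, set $n=k+D$ and recompute the policy from episodes $1,\dots,n$. We call this \emph{update $n$}.

\medskip\noindent\textbf{Updates.}
Set $\hat F=F$ and
\begin{equation}\label{eq:glm}
\hat\theta_{ih}\in\arg\min_{\|\theta\|\le2\sqrt d}\ \sum_{\tau\le n}\big(q_{ih}^\tau-1+F(m_{ih}^\tau-1-\ip{\phi_h^\tau}{\theta})\big)^2 .
\end{equation}
For each $(x,\upsilon)$, let $\hat\mu_{ih}=\ip{\phi}{\hat\theta_{ih}}$ and $\hat G_{ih}=\hat F(\cdot-1-\hat\mu_{ih})$. Let $\hat\rho_{ih}$ be the monopoly price of $\hat G_{ih}$, and let $\hat R_h=\Rev(\hat\rho_h,\hat G_h)$. Starting from $\hat V_{H+1}=0$, compute for $h=H,\dots,1$
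\begin{equation}\label{eq:lsvi}
\begin{aligned}
\omega_h&=(\Lambda_h^n)^{-1}\sum_{\tau\le n}\phi_h^\tau\,\hat V_{h+1}(x_{h+1}^\tau),
&\quad \Gamma_h&=\beta\|\phi\|_{(\Lambda_h^n)^{-1}}+\beta'/\sqrt n,\\
\hat Q_h&=\min\{\ip{\phi}{\omega_h}+\hat R_h+\Gamma_h,\ 3H\},
&\hat V_h&=\max_\upsilon\hat Q_h(\cdot,\upsilon).
\end{aligned}
\end{equation}
The new policy picks an item maximizing $\hat Q_h$ and uses the reserves $\hat\rho_h$. When $F$ is known, $\beta'=0$.

\subsection{Regret Bound When $F$ is Known}
Both of the following assumptions are made in both theorems of \citet{ai}.

\begin{assumption}\label{as:F}
$F$ has a density $f\le C_1$, and $1-F$ is log-concave.
\end{assumption}
\begin{assumption}\label{as:smooth}
On $[-1,1]$, we have $f\ge c_1>0$ and $|f'|\le L$.
\end{assumption}

\begin{theorem}\label{thm:known}
Under Assumptions~\ref{as:lin}--\ref{as:smooth}, there is a constant $C$ such that, for every $\beta\ge CH\iota$, CLUB with known $F$ satisfies $\mathrm{Regret}(K)\lesssim\beta H\sqrt{K\iota}$ with probability at least $1-\delta$.
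\end{theorem}

\citet{ai} take $\beta$ of order $H^{3/2}\log K+H\log^2K$. For fixed $\delta$, this exceeds $CH\iota$ once $K$ is larger than a constant, and for smaller $K$ the regret is at most $3HK=\cO(H)$. Theorem~\ref{thm:known} thus gives their bound $\tO(\sqrt{H^5K})$. The choice $\beta=CH\iota$ gives $\tO(H^2\sqrt K)$.

\section{Unknown Market Noise Distribution}\label{sec:unknown}
\subsection{CLUB Algorithm When $F$ is Unknown}
A buffer is now triggered when \eqref{eq:trigger} holds or $k$ is a power of two. At update $n$ the seller simulates a test on every past step. She draws a uniform bidder and a uniform price in $[0,3]$, and lets $\tilde q_{ih}^\tau$ indicate that $i$ was drawn and $b_{ih}^\tau$ reaches the price. She then sets
\begin{equation}\label{eq:sim}
\hat\theta_{ih}\in\arg\min_{\|\theta\|\le2\sqrt d}\ \sum_{\tau\le n}\big(3N\tilde q_{ih}^\tau-1-\ip{\phi_h^\tau}{\theta}\big)^2,
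\end{equation}
and takes for $\hat F$ the empirical distribution function of the $NHn$ residuals $b_{ih}^\tau-1-\ip{\phi_h^\tau}{\hat\theta_{ih}}$. The rest of the update is unchanged, except that $\beta'>0$.

\subsection{Regret Bound When $F$ is Unknown}
\begin{theorem}\label{thm:unknown}
Under Assumptions~\ref{as:lin}--\ref{as:F}, there is a constant $C$ such that, for all $\beta\ge CH\iota$ and $\beta'\ge C\sqrt H\,\iota$, CLUB with unknown $F$ satisfies
\[
\mathrm{Regret}(K)\lesssim(\beta+\beta')H\sqrt{K\iota}
\]
with probability at least $1-\delta$.
\end{theorem}

\citet{ai} further assume that $F$ lies in a class $\mathcal F$ with covering number $\mathcal N=\mathcal N_{1/K}(\mathcal F)$. Their $\beta'$ has order $H^2\log^4K$. Their $\beta$ is at least of order $H\log^2K$ and at most $\tO(H^{3/2}\sqrt{1+\log\mathcal N})$. As before, these choices are admissible for large $K$, so Theorem~\ref{thm:unknown} gives their bound
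\[
\tO\big(H^3\sqrt K+H^{5/2}\sqrt{K\log\mathcal N}\big).
\]
It also shows that $\mathcal N$ can be deleted from the bonus, and hence from the bound. The smallest admissible bonuses give $\tO(H^2\sqrt K)$.

\begin{remark}\label{rem:const}
The constants in Theorem~\ref{thm:unknown} are polynomial in $d$, $N$, $C_1$, $1/\kappa$ and $1/(1-\gamma)$. The same is true in Theorem~\ref{thm:known} if the seller uses \eqref{eq:sim} in place of \eqref{eq:glm}, and then Assumption~\ref{as:smooth} and Appendix~\ref{app:known} are not needed. For \eqref{eq:glm} itself, our constant is exponential in $N$ and doubly exponential in $d\log d$.
\end{remark}

\section{Proof Sketch}
The two theorems share one proof, given in full in the appendices.

\paragraph{Step 1: Discard few episodes.}
Buffers and the initial period contain $\cO(B)$ episodes. In all other episodes, a lie larger than $\epsilon$ costs more in tests than it can earn after the buffer.

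\paragraph{Step 2: Estimate the values.}
The squared lies sum to $\cO(B)$. Least squares then gives $\|\hat\theta-\theta\|_\Lambda^2\lesssim B$, and monotonicity of distribution functions gives $\|\hat F-F\|_\infty\lesssim\sqrt{B/n}$. By stability of revenue, these bound both the error of $\hat R$ and the loss from using $\hat\rho$.

\paragraph{Step 3: Estimate the transitions.}
In the analysis, replace $\hat F$ by $F$ inside $\hat V_{h+1}$. The result lies in a fixed finite-dimensional family. The replacement changes the $n$ regression targets by $\cO(\sqrt{B/n})$ each, so it costs no more than the lies did.

\paragraph{Step 4: Sum the bonuses.}
Steps 2 and 3 make $\hat V$ optimistic, and a telescoping sum bounds the regret by the bonuses.

\section{Conclusion and Discussion}
Stability of revenue and robustness of least squares give the guarantees of CLUB, with a better dependence on $H$ and no hypothesis class for the noise. Two questions remain. Can variance-weighted regression lower the factor $H^2$? Can the outcome-based estimator \eqref{eq:glm} be analyzed with constants polynomial in $d$ and $N$?

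\appendix

\section{Detailed Comparison with \citet{ai}}\label{app:comp}
We keep their incentive argument, their count of updates and the outline of optimistic value iteration. The remaining parts change as follows.

\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|p{0.53\textwidth}|p{0.38\textwidth}|}
\hline
\textbf{Original proof}&\textbf{This proof}\\\hline
Histogram estimate of $f$, perturbation of virtual values, Taylor expansion at the optimal reserve, two lemmas of \citet{gjm}&Lemma~\ref{lem:rev}(b)\\\hline
Five-part regret decomposition and counts of outcome-changing lies&Lemma~\ref{lem:rev}(a) and one telescoping sum\\\hline
Separate generalized linear and self-normalized concentration bounds&Lemma~\ref{lem:ls}\\\hline
Smoothing $\hat F$ so that it has the properties of $F$, and covering $\mathcal F$&Not needed\\\hline
\end{tabular}
\end{center}

Appendix~\ref{app:known} has no counterpart in the original. There, the analysis of \eqref{eq:glm} applies $f\ge c_1$ wherever $F$ is evaluated. If this is granted, the opening inequality \eqref{eq:pred} of that appendix already finishes the proof. However, $f$ vanishes outside $[-1,1]$, and such arguments do occur, for example when $\mu_{ih}=0$ and a rival bids $5/2$. The rest of Appendix~\ref{app:known} serves only to close this gap.

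\section{Omitted Proofs in Sections~\ref{sec:known} and~\ref{sec:unknown}}
The regret never exceeds $3HK$, so both theorems are trivial if $\beta+\beta'>\sqrt K$. We therefore assume
\begin{equation}\label{eq:wlog}
CH\iota\le\beta\le\beta+\beta'\le\sqrt K .
\end{equation}
The constant $C$ is chosen large at the end, and no implied constant depends on it.

\emph{With high probability} (w.h.p.) means with probability at least $1-\delta K^{-a}$ for any desired constant $a$, on which implied constants may depend. We may thus intersect $K^{\cO(1)}$ such events. In particular, it suffices to prove each concentration bound for fixed $i$, $h$ and $n$.

An episode is \emph{regular} if it comes after the first update and is not in a buffer. For regular $k$, let $n(k)<k$ be the latest update. Let $\cH_h^k$ contain the whole history before step $(k,h)$, together with that step's state, test coin, item, reserves and private randomness. Given $\cH_h^k$, each bid $b_{ih}^k$ is a function of $z_{ih}^k$ alone.

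Finally, put $\bar b=\min\{b,3\}$ and $A=3+4\sqrt d$. Since $|\hat\mu_{ih}|\le2\sqrt d$, the laws $G^{\mu_h}$, $G^{\hat\mu_h}$ and $\hat G_h$ are supported on $(-\infty,A]$, provided the residuals in $\hat F$ are formed from $\bar b$. We adopt this reading: the seller records a bid above the largest possible value as $3$.

\subsection{Useful Lemmas for Proving Theorems~\ref{thm:known} and~\ref{thm:unknown}}
The first two lemmas describe the schedule and the bids.

\begin{lemma}\label{lem:sched}
All but $\cO(B)$ episodes are regular. A regular episode $k$ has $\Lambda_h^{k-1}\preceq2\Lambda_h^{n(k)}$ for all $h$. When $F$ is unknown, it also has $k\le2n(k)$.
\end{lemma}

\begin{lemma}\label{lem:truth}
In a regular episode, $|\bar b_{ih}^k-r_{ih}^k|\le\epsilon$ almost surely. Given $\cH_h^k$, the bids are then independent, and the distribution function of $b_{ih}^k$ is uniformly within $C_1\epsilon$ of $G_i^{\mu_h}$.
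\end{lemma}

The next two are our main tools.

\begin{lemma}[Stability of revenue]\label{lem:rev}
Let each $G_i$ be supported on $(-\infty,A]$.
\begin{enumerate}
\item[(a)] For all $\rho$ and $G'$, we have $\Rev(\rho,G)-\Rev(\rho,G')\le3A\,\dist(G,G')$.
\item[(b)] Suppose also that each $1-G_i$ is continuous and log-concave, and that each $G_i'$ is supported on $(-\infty,A]$ and has monopoly price $\rho_i'$. Then $\Opt(G)$, $\Rev(\rho',G)$ and $\Rev(\rho',G')$ are within $5A\,\dist(G,G')$ of each other.
\end{enumerate}
\end{lemma}

\begin{lemma}[Least squares with errors]\label{lem:ls}
Fix $n\le K$ and $\sigma\ge1$. Let $\xi_1,\dots,\xi_n$ be martingale differences bounded by $\sigma$, and let $g_\tau:\RR^d\to\RR$ be predictable $\cO(1)$-Lipschitz functions. W.h.p., the following hold for all $\|u\|\le K$.
\begin{enumerate}
\item[(a)] $\sum_\tau\xi_\tau g_\tau(u)\le\frac14\sum_\tau g_\tau(u)^2+\cO(\sigma^2\iota)$.
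\item[(b)] For all reals $e_1,\dots,e_n,s$ such that $\sum_\tau(\xi_\tau+e_\tau-g_\tau(u))^2\le\sum_\tau(\xi_\tau+e_\tau)^2+s$,
\[
\sum_\tau g_\tau(u)^2\le16\sum_\tau e_\tau^2+4s+\cO(\sigma^2\iota).
\]
\end{enumerate}
\end{lemma}

Note that the errors $e_\tau$ may depend on the entire sample. The last three lemmas apply these tools to CLUB.

\begin{lemma}\label{lem:theta}
W.h.p., every update $n$ has $\|\hat\theta_{ih}-\theta_{ih}\|^2_{\Lambda_h^n}\lesssim B$ for all $i,h$.
\end{lemma}

\begin{lemma}\label{lem:F}
W.h.p., every update $n$ has $\|\hat F-F\|_\infty\lesssim\sqrt{B/n}$.
\end{lemma}

\begin{lemma}\label{lem:opt}
W.h.p., every update has, for all $h$ and pointwise,
\[
\hat V_h\ge V_h^*\qquad\text{and}\qquad
\hat Q_h\le\Rev(\hat\rho_h,G^{\mu_h})+\PP_h\hat V_{h+1}+2\Gamma_h .
\]
\end{lemma}

\subsection{Proof of Theorems~\ref{thm:known} and~\ref{thm:unknown}}
For regular $k$, let $X_k=\sum_h\Gamma_h(x_h^k,\upsilon_h^k)$, using the bonuses of update $n(k)$. For other $k$, let $X_k=0$.

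Consider a regular $k$ such that update $n(k)$ satisfies Lemma~\ref{lem:opt}. This event is determined before episode $k$. At a step that is not a test, the item is greedy, and the expected payment is at least $\Rev(\hat\rho_h,G^{\mu_h})-\cO(\epsilon)$ by Lemmas~\ref{lem:truth} and~\ref{lem:rev}(a). Hence
\[
\E\big[\hat V_h(x_h^k)-\hat V_{h+1}(x_{h+1}^k)-\pay_h^k\,\big|\,\cH_h^k\big]\le2\Gamma_h(x_h^k,\upsilon_h^k)+\cO(\epsilon).
\]
At a test, which has probability $1/(HK)$, the left side is at most $3H$. Summing over $h$ and using $\hat V_1\ge V_1^*$ gives
\[
V_1^*(x_1)-\E_k\sum_h\pay_h^k\le2\,\E_kX_k+\cO(H\epsilon)+3H/K .
\]
Every other episode costs at most $3H$. Since $0\le X_k\le(\beta+\beta')H$, Lemma~\ref{lem:sched} and Azuma's inequality give, w.h.p.,
\[
\mathrm{Regret}(K)\lesssim HB+(\beta+\beta')H\sqrt{K\iota}+\sum_kX_k .
\]
By \eqref{eq:wlog}, $HB=(H\iota)^2\le\beta\sqrt K$.

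To bound the last sum, let $y_h^k=\|\phi_h^k\|^2_{(\Lambda_h^{k-1})^{-1}}\le1$. Since $\det\Lambda_h^k=(1+y_h^k)\det\Lambda_h^{k-1}$ and $y\le2\log(1+y)$ on $[0,1]$, we have $\sum_ky_h^k\le2\log\det\Lambda_h^K\le2d\log(1+K)$. Lemma~\ref{lem:sched} and the Cauchy--Schwarz inequality now yield
\[
\sum_kX_k\le\sqrt2\sum_{h,k}\Big(\beta\sqrt{y_h^k}+\frac{\beta'}{\sqrt k}\Big)\lesssim(\beta+\beta')H\sqrt{K\iota}.
\]
This proves both theorems.\qed

\section{Proofs of the Lemmas}
\subsection{Proof of Lemma~\ref{lem:sched}}
If \eqref{eq:trigger} holds for $h$, then $(\Lambda_h^n)^{-1/2}\Lambda_h^k(\Lambda_h^n)^{-1/2}\succeq I$ has an eigenvalue above $2$, so $\det\Lambda_h^k\ge2\det\Lambda_h^n$. The product $\prod_h\det\Lambda_h^k$ is nondecreasing in $k$ and lies in $[1,(1+K)^{dH}]$. Including powers of two, there are therefore $\cO(H\iota)$ buffers, each of length $D\lesssim\iota$.

The first buffer starts after $\cO(1)$ episodes. Indeed, $1=\ip{\phi}{\cM_1(\mathcal S)}\le\sqrt d\,\|\phi\|$, so $\operatorname{tr}\Lambda_1^k\ge k/d$, whereas $\operatorname{tr}(2\Lambda_1^1)\le2d+2$.

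If $k$ is regular, no episode strictly between $n(k)$ and $k$ triggered a buffer. This gives the matrix inequality. For unknown $F$ it also gives $k\le2n(k)$, because $(n,2n]$ always contains a power of two.\qed

\subsection{Proof of Lemma~\ref{lem:truth}}
Fix $i,k,h$, and let $E$ be the event that $k$ is regular and $|\bar b_{ih}^k-r_{ih}^k|>\epsilon$. The bidder knows whether $E$ holds when he bids. Consider the following deviation. On $E$, he bids truthfully at this step, follows his old strategy until the next update, and is truthful from then on.

Run both strategies with the same randomness. By Assumption~\ref{as:rat}, the runs differ only in this one auction until the next update, which comes no earlier than the end of episode $k+D$.

In this auction the truthful bid is never worse. If the step is a test and $i$ is chosen, it is better on average by $\frac13\int_{\bar b}^{r}(r-y)\,dy=(\bar b-r)^2/6$. After the update, the old strategy earns at most $3$ per step and the new one at least $0$. Since $\gamma^D\le K^{-3}$, the deviation gains at least
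\[
\gamma^k\Pr(E)\Big(\frac{\kappa}{NHK}\cdot\frac{\epsilon^2}{6}-\frac{3H}{(1-\gamma)K^3}\Big).
\]
The bracket is positive when $K>18NH^2/(\kappa(1-\gamma))$, which follows from \eqref{eq:wlog} for large $C$. Hence $\Pr(E)=0$.

For $t<3$, it follows that $\Pr(b_{ih}^k\le t\mid\cH_h^k)$ lies between $G_i^{\mu_h}(t-\epsilon)$ and $G_i^{\mu_h}(t+\epsilon)$. For $t\ge3$ it is at least $G_i^{\mu_h}(3-\epsilon)$, while $G_i^{\mu_h}(t)=G_i^{\mu_h}(3)=1$. The second claim follows from $f\le C_1$ and the independence of the noises.\qed

\subsection{Proof of Lemma~\ref{lem:rev}}
(a) Fix all bids but $b_i$. Bidder $i$ is the highest bidder on an upper half-line of values of $b_i$. The payment is nondecreasing in $b_i$ on this half-line, and also on its complement. So $\{b_i:\pay>t\}$ is a disjoint union of an interval and a half-line, either possibly empty. Its probability changes by at most $3\|G_i-G_i'\|_\infty$ when $G_i'$ replaces $G_i$.

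Replacing one bidder at a time changes $\Pr(\pay>t)$ by at most $3\,\dist(G,G')$. Now integrate over $t\in[0,A]$, noting that $\pay\le A$ under $G$.

(b) Let $g_i(y)=y(1-G_i(y))$ for $y\ge0$, and let $M_i=0\vee\max_{j\ne i}b_j$. By independence,
\[
\Rev(\rho,G)=\sum_i\E\,g_i(\rho_i\vee M_i).
\]
We claim that for all $\rho_i,M\ge0$,
\begin{equation}\label{eq:unimodal}
g_i(\rho_i\vee M)-g_i(\rho_i'\vee M)\le\max g_i-g_i(\rho_i').
\end{equation}
This is clear if $M\le\rho_i'$. Otherwise $\rho_i'<M\le\rho_i\vee M$. As $g_i$ is log-concave, $g_i(M)$ is then at least $g_i(\rho_i')$ or at least $g_i(\rho_i\vee M)$, and either case gives \eqref{eq:unimodal}.

The price $\rho_i'$ maximizes a function that is uniformly within $A\|G_i-G_i'\|_\infty$ of $g_i$. So the right side of \eqref{eq:unimodal} is at most $2A\|G_i-G_i'\|_\infty$. Therefore $0\le\Opt(G)-\Rev(\rho',G)\le2A\,\dist(G,G')$. Applying (a) in both directions finishes the proof.\qed

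\subsection{Proof of Lemma~\ref{lem:ls}}
Fix $u$ and let $\lambda=1/(4\sigma^2)$. By Hoeffding's lemma, $\exp\sum_\tau\big(\lambda\xi_\tau g_\tau(u)-\lambda^2\sigma^2g_\tau(u)^2/2\big)$ has mean at most $1$. By Markov's inequality, w.h.p.,
\[
\sum_\tau\xi_\tau g_\tau(u)\le\tfrac18\sum_\tau g_\tau(u)^2+\cO(\sigma^2\iota).
\]
Take a union bound over a $1/K$-net of the ball of radius $K$. Passing from any $u$ to its net point $u'$ changes the left side by $\cO(\sigma)$, and $g_\tau(u')^2\le2g_\tau(u)^2+\cO(K^{-2})$. This proves (a).

The hypothesis of (b) reads $\sum g_\tau^2\le2\sum\xi_\tau g_\tau+2\sum e_\tau g_\tau+s$. Apply (a) and $2e_\tau g_\tau\le g_\tau^2/4+4e_\tau^2$, and rearrange.\qed

\subsection{Proof of Lemma~\ref{lem:theta}}
We treat \eqref{eq:sim} here and \eqref{eq:glm} in Appendix~\ref{app:known}. Fix $i,h,n$ and drop the indices $i,h$. The simulated draws for update $n$ are independent of the first $n$ episodes, so we may reveal the $\tau$-th draw together with $z_\tau$. Given the bid, $3N\tilde q_\tau$ has mean $\bar b_\tau$. Thus
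\[
3N\tilde q_\tau-1-\ip{\phi_\tau}{\theta}
=\underbrace{(3N\tilde q_\tau-\bar b_\tau)+z_\tau}_{\xi_\tau}+\underbrace{\bar b_\tau-r_\tau}_{e_\tau},
\]
where the $\xi_\tau$ are martingale differences bounded by $3N+1$. Lemmas~\ref{lem:sched} and~\ref{lem:truth} give $\sum e_\tau^2\lesssim B+n\epsilon^2\lesssim B$.

Since $\theta$ is feasible in \eqref{eq:sim}, Lemma~\ref{lem:ls}(b) applies with $g_\tau(u)=\ip{\phi_\tau}{u}$, $u=\hat\theta-\theta$ and $s=0$. It gives $\sum\ip{\phi_\tau}{u}^2\lesssim B$, and it remains to add $\|u\|^2\le9d$.\qed

\subsection{Proof of Lemma~\ref{lem:F}}
There is nothing to prove if $F$ is known. Otherwise $\hat F$ is an average over $(i,h)$, so we may fix $i,h$ and consider the $n$ residuals
\[
\hat z_\tau=z_\tau-\ip{\phi_\tau}{\hat\theta-\theta}+(\bar b_\tau-r_\tau)\in[-A,A].
\]
By Azuma's inequality, w.h.p.,
\begin{equation}\label{eq:cdf}
\Big|\sum_{\tau\le n}\Big(\ind\{z_\tau-\ip{\phi_\tau}{u}\le t'\}-F(t'+\ip{\phi_\tau}{u})\Big)\Big|\lesssim\sqrt{n\iota}
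\end{equation}
for all $u$ in an $\epsilon$-net of the ball of radius $3\sqrt d$ and all $t'\in\epsilon\mathbb Z$ with $|t'|\le A+3$.

Choose $u$ in the net within $\epsilon$ of $\hat\theta-\theta$. Given $|t|\le A$, choose grid points $t^-\in[t-3\epsilon,t-2\epsilon]$ and $t^+\in[t+2\epsilon,t+3\epsilon]$. In a regular episode, Lemma~\ref{lem:truth} places $\ind\{\hat z_\tau\le t\}$ between the indicators in \eqref{eq:cdf} at $t^-$ and at $t^+$. There are $\cO(\min\{n,B\})$ other episodes. As $F$ is Lipschitz,
\[
\Big|\sum_{\tau\le n}\ind\{\hat z_\tau\le t\}-nF(t)\Big|
\lesssim\min\{n,B\}+\sqrt{n\iota}+n\epsilon+\sum_{\tau\le n}|\ip{\phi_\tau}{\hat\theta-\theta}|\lesssim\sqrt{nB}.
\]
The last step uses Cauchy--Schwarz and Lemma~\ref{lem:theta}.\qed

\subsection{Proof of Lemma~\ref{lem:opt}}
Write $\eta=\sqrt{B/n}$ and $\Psi(a)=\Opt(G^a)$ for $a\in[-2\sqrt d,2\sqrt d]^N$. The function $\Psi$ does not depend on the data, and it is $\cO(1)$-Lipschitz by Lemma~\ref{lem:rev}(a).

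\medskip\noindent\textbf{Revenue.}
Lemmas~\ref{lem:theta} and~\ref{lem:F} give $\dist(G^{\hat\mu_h},\hat G_h)\lesssim\eta$ and $\dist(G^{\mu_h},G^{\hat\mu_h})\lesssim\sqrt B\,\|\phi\|_{(\Lambda_h^n)^{-1}}$. Apply Lemma~\ref{lem:rev}(b) with $G'=\hat G_h$, first for $G=G^{\hat\mu_h}$ and then for $G=G^{\mu_h}$:
\begin{align}
|\hat R_h-\Psi(\hat\mu_h)|&\lesssim\eta,\label{eq:R1}\\
|\hat R_h-\Psi(\mu_h)|+|\hat R_h-\Rev(\hat\rho_h,G^{\mu_h})|&\lesssim\eta+\sqrt B\,\|\phi\|_{(\Lambda_h^n)^{-1}}.\label{eq:R2}
\end{align}

\noindent\textbf{A Fixed Net.}
Consider the functions
\[
x\mapsto\max_\upsilon\big\{\ip{\phi}{w}+\Psi(\Theta\phi)+\|W\phi\|+t\big\},\qquad\phi=\phi(x,\upsilon),
\]
truncated to $[0,3H]$. Here $w\in\RR^d$, $W\in\RR^{d\times d}$ and $t\in\RR$ have norm at most $K$, and the rows of $\Theta\in\RR^{N\times d}$ have norm at most $2\sqrt d$. In the supremum norm, these functions are $\cO(1)$-Lipschitz in their $\cO(1)$ parameters. They therefore have a deterministic $1/K$-net $\cV$ of size $K^{\cO(1)}$, to which we add the zero function.

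W.h.p., Lemma~\ref{lem:ls} holds for all $n$, $h$ and $V\in\cV$ at once, with
\[
\xi_\tau=V(x_{h+1}^\tau)-\PP_hV(x_h^\tau,\upsilon_h^\tau),\qquad\sigma=3H,\qquad g_\tau(u)=\ip{\phi_h^\tau}{u}.
\]

\noindent\textbf{Backward Induction.}
Suppose that $\hat V_l\ge V_l^*$ for all $l>h$, so that these functions take values in $[0,3H]$. The vector $\omega_l$ minimizes
\[
\sum_{\tau\le n}\big(\hat V_{l+1}(x_{l+1}^\tau)-\ip{\phi_l^\tau}{\omega}\big)^2+\|\omega\|^2 .
\]
Comparison with $\omega=0$ gives $\|\omega_l\|\le3H\sqrt K\le K/2$ for $l\ge h$. By \eqref{eq:lsvi}, \eqref{eq:wlog} and \eqref{eq:R1}, taking $W=\beta(\Lambda^n_{h+1})^{-1/2}$, some $V\in\cV$ has $\|\hat V_{h+1}-V\|_\infty\lesssim\eta$. For $h=H$, take $V=0$.

Let $w=\int\hat V_{h+1}\,d\cM_h$, so that $\PP_h\hat V_{h+1}=\ip{\phi}{w}$ and $\|w\|\le3H\sqrt d\le K/2$. Then
\[
\hat V_{h+1}(x_{h+1}^\tau)=\ip{\phi_h^\tau}{w}+\xi_\tau+e_\tau,\qquad|e_\tau|\le2\|\hat V_{h+1}-V\|_\infty ,
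\]
and so $\sum e_\tau^2\lesssim n\eta^2=B$. Comparing $\omega_h$ with $w$ in the objective above verifies the hypothesis of Lemma~\ref{lem:ls}(b), with $u=\omega_h-w$ and $s=\|w\|^2-\|\omega_h\|^2$. Hence
\[
\sum_{\tau\le n}\ip{\phi_h^\tau}{u}^2+4\|\omega_h\|^2\lesssim B+\|w\|^2+H^2\iota\lesssim H^2\iota^2 .
\]
As $\|u\|^2\le2\|\omega_h\|^2+2\|w\|^2$, we get $\|u\|_{\Lambda_h^n}\lesssim H\iota$. Therefore
\begin{equation}\label{eq:P}
|\ip{\phi}{\omega_h}-\PP_h\hat V_{h+1}|\lesssim H\iota\,\|\phi\|_{(\Lambda_h^n)^{-1}}.
\end{equation}

For large $C$, the errors in \eqref{eq:R2} and \eqref{eq:P} add up to at most $\Gamma_h$. When $F$ is known, the term $\eta$ is absent from \eqref{eq:R2}, so $\beta'=0$ suffices. Thus
\[
\Psi(\mu_h)+\PP_h\hat V_{h+1}\le\ip{\phi}{\omega_h}+\hat R_h+\Gamma_h\le\Rev(\hat\rho_h,G^{\mu_h})+\PP_h\hat V_{h+1}+2\Gamma_h .
\]
The right inequality gives the bound on $\hat Q_h$. The left one, together with $\hat V_{h+1}\ge V_{h+1}^*$ and $V_h^*\le3H$, gives $\hat V_h\ge V_h^*$.\qed

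\section{Proof of Lemma~\ref{lem:theta} for the Estimator \eqref{eq:glm}}\label{app:known}
This appendix is used only for Theorem~\ref{thm:known}. Fix $i,h$ and drop them. Write $S(y)=1-F(y-1)$ and $\mu_\tau=\ip{\phi_\tau}{\theta}$, and let $\Delta_n$ be the error $\hat\theta-\theta$ at update $n$, so that $\|\Delta_n\|\le3\sqrt d$.

Call an episode \emph{clean} if it is regular and its step $h$ is not a test. The total number $T$ of tests has $\E e^T\le e^{e-1}$. So w.h.p.\ $T\lesssim\iota$, and all but $\cO(B)$ episodes are clean.

Condition on $\cH_h^\tau$ and the rivals' noises, which determine $m_\tau$. Write $q_\tau=S(m_\tau-\mu_\tau)+\xi_\tau+e_\tau$, where $\xi_\tau$ is $q_\tau$ minus its conditional mean. Then $|e_\tau|\le1$ always, and $|e_\tau|\le C_1\epsilon$ in clean episodes by Lemma~\ref{lem:truth}. Lemma~\ref{lem:ls}(b) with $s=0$ gives, w.h.p.,
\begin{equation}\label{eq:pred}
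\sum_{\tau\le n}g_\tau(\Delta_n)^2\lesssim B,\qquad
g_\tau(u)=S(m_\tau-\mu_\tau-\ip{\phi_\tau}{u})-S(m_\tau-\mu_\tau).
\end{equation}
It remains to pass from $g_\tau(\Delta_n)$ to $\ip{\phi_\tau}{\Delta_n}$, although $S$ is flat outside $[0,2]$.

\paragraph{Step 1: Reserves avoid the flat regions.}
Let $\rho(a)$ be the smallest maximizer of $yS(y-a)$ over $y\ge0$. We claim that for some constant $c\in(0,1/4]$ and all real $a$,
\begin{equation}\label{eq:margin}
\min\{a,1\}+2c\le\rho(a)\le\max\{a,0\}+2-2c .
\end{equation}
If $a\le-1/2$, then $\rho(a)\le3/2$. If $a>-1/2$, comparison with the price $a+1$ gives $(a+1)c_1\le(a+2)C_1(a+2-\rho(a))$, so $\rho(a)\le a+2-c_1/(3C_1)$. This proves the upper bound.

For the lower bound, let $f_0=f(-1)$. Log-concavity gives $S(y)\le e^{-f_0y}$ for $y\ge0$. Since the noise has mean zero, $1=\int_0^2S\le(1-e^{-2f_0})/f_0$. Hence $f_0\le1$, and then $f_0\le1-e^{-2}<7/8$. For $0\le y<\min\{a,1\}+2c$, the derivative of $yS(y-a)$ is $1$ if $y<a$. If $y>a$, it is at least $1-2cC_1-(1+2c)(7/8+2cL)$, which is positive for small $c$. This proves \eqref{eq:margin}.

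\paragraph{Step 2: Informative episodes.}
A clean episode $\tau$ uses the reserve $\rho(\hat\mu_\tau)$, where $\hat\mu_\tau=\mu_\tau+\ip{\phi_\tau}{\Delta_{n(\tau)}}$. Call it \emph{mispriced} if $|\hat\mu_\tau-\mu_\tau|>c$. Partition the ball of radius $3\sqrt d$ into $P=\cO(1)$ fixed cells of diameter at most $c/2$. For a cell $U$, let $T_U$ consist of the clean episodes that are not mispriced or have $\Delta_{n(\tau)}\in U$. We claim that w.h.p.,
\begin{equation}\label{eq:cell}
\sum_{\tau\le n,\ \tau\in T_U}\ip{\phi_\tau}{\Delta_n}^2\lesssim B\qquad\text{whenever }\Delta_n\in U .
\end{equation}

Let $\chi_\tau$ indicate that every rival has noise at most $-1/2$. Given $\cH_h^\tau$, it has a fixed mean $p\ge(c_1/2)^{N-1}$. Suppose that $\Delta_n\in U$, $\tau\in T_U$ and $\chi_\tau=1$. Let $a\le a'$ be the numbers $\mu_\tau$ and $\mu_\tau+\ip{\phi_\tau}{\Delta_n}$ in increasing order. Then $a\le1$, $a'\ge0$, and $\hat\mu_\tau$ is within $c$ of one of them. The rivals bid at most $3/2+\epsilon\le2-c$, so \eqref{eq:margin} yields
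\[
a+c\le m_\tau\le a'+2-c .
\]
The interval $[m_\tau-a',m_\tau-a]$ therefore meets $[0,2]$ in length at least $\min\{c,a'-a\}$. As $f\ge c_1$ on its support and $a'-a\le3\sqrt d$, we obtain $|\ip{\phi_\tau}{\Delta_n}|\lesssim|g_\tau(\Delta_n)|$. By \eqref{eq:pred}, the terms of \eqref{eq:cell} with $\chi_\tau=1$ sum to $\cO(B)$.

To include the other terms, apply Lemma~\ref{lem:ls}(a) to the differences $p-\chi_\tau$ and the predictable functions $\psi_\tau(u)=p\,\ind\{\tau\in T_U\}\min\{1,\ip{\phi_\tau}{u}^2\}$. Since $\psi_\tau^2\le p\psi_\tau$, it gives $\frac{3p}4\sum\psi_\tau(u)\le\sum\chi_\tau\psi_\tau(u)+\cO(\iota)$. Taking $u=\Delta_n$ and using $\ip{\phi_\tau}{\Delta_n}^2\le9d$ proves \eqref{eq:cell}.

\paragraph{Step 3: Few episodes are mispriced.}
Let $I_n$ count the mispriced episodes up to $n$. Every episode outside $T_U$ is mispriced or not clean, so \eqref{eq:cell} gives
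\begin{equation}\label{eq:In}
\|\Delta_n\|^2_{\Lambda^n}\lesssim B+I_n .
\end{equation}
Charge each mispriced episode $\tau$ to update $n(\tau)$. Call an update \emph{final} if no later update has its error in the same cell. There are at most $P$ final updates.

Let $n$ be final, with cell $U$. An episode $\tau$ charged to an earlier update with cell $U$ has $\tau\le n$, $\tau\in T_U$ and $|\ip{\phi_\tau}{\Delta_n}|\ge c/2$. By \eqref{eq:cell}, there are $\cO(B)$ such episodes. So the non-final updates are charged $\cO(B)$ episodes in total.

Now suppose the $l$-th final update $n$ is charged $J_l$ episodes. If $J_l>0$, let $k$ be the last of them. Lemma~\ref{lem:sched} gives $\Lambda^k\preceq2\Lambda^n+I\preceq3\Lambda^n$. By \eqref{eq:In},
\[
c^2J_l\le\|\Delta_n\|_{\Lambda^k}^2\lesssim B+I_n\lesssim B+J_1+\dots+J_{l-1}.
\]
Since $l\le P=\cO(1)$, induction gives $J_l\lesssim B$ for every $l$. This induction is the source of the large constant in Remark~\ref{rem:const}. Thus $I_K\lesssim B$, and \eqref{eq:In} proves the lemma.\qed

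\end{document}
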